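# Two-part representations of rank-based measures for zero-inflated data: A classification and the uniqueness of Kendall's tau

Claude

*Autonomous unpublished manuscript*

**Abstract.** For zero-inflated continuous data, Kendall's tau can be computed in two parts: its value on the strictly positive observations is combined with the zero probabilities and with univariate distributions. A similar formula for Spearman's rho was recently found to be wrong. We study which continuous functionals of the copula admit such a representation, in any functional form, when zeros are ranked at random. The non-constant real-valued ones are exactly the strictly monotone functions of a power moment of the survival Kendall distribution. Hence Kendall's tau is the only concordance measure with this property, up to a strictly increasing transformation. We also treat functionals with finitely or infinitely many components, provided that their value at a copula determines their value at the survival copula. Such a functional has a two-part representation only if it is constant, is equivalent to Kendall's tau, or determines the whole copula. Behind this lies a rigidity theorem that needs no symmetry: a continuous functional is either a function of Kendall's tau, or it distinguishes any two copulas once they are placed in a suitable rectangle of a larger distribution.

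## 1. Introduction

Insurance claims, rainfall amounts and many biomedical measurements are zero with positive probability and continuous otherwise. Such data are usually analyzed in two parts. One first describes the occurrence of zeros, and then applies continuous methods to the positive observations. For a measure of association to fit this scheme, it must be possible to recover its overall value from the two parts.

Kendall's tau has this property, by a formula of Pimentel et al. [20]. That formula underlies later work on attainable bounds [8] and on count data [18]. A formula of the same kind for Spearman's rho was proposed in [19], but Arends et al. [1] showed that it is incorrect. Their corrected expression, extended to counts in [2], contains three further concordance terms that mix the positive observations with those on the axes. Their expressions for Gini's gamma and Spearman's footrule also need bivariate quantities other than the measure away from zero. This raises the question of whether simpler formulas exist, for these measures or for others.

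We answer this question for continuous functionals of the copula, with zeros ranked at random. No smoothness, monotonicity or particular form of the representation is assumed. Up to strictly monotone transformations, the non-constant real-valued solutions form a one-parameter family, in which only Kendall's tau gives a concordance measure. Under a reflection condition satisfied by all concordance measures, we also classify the solutions with any number of components. Finally, we show that formulas for the three measures of [1] must use the entire copula of the positive part.

Earlier characterizations of concordance measures concern their polynomial degree under mixtures, which is one in [10] and two in [15]. They describe large classes and do not single out Kendall's tau. On finite rankings, the inversion distance has been characterized through additivity axioms [14, 3]. In [5], a subgroup axiom is used to characterize Spearman's rho, but there a subgroup keeps the ranks it has in the whole population, whereas our positive part is ranked anew. The closest result in spirit is Shorrocks' classification of decomposable inequality indices [22]. To our knowledge, no such classification was available for measures of dependence.

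Section 2 fixes the notation and defines two-part representations. Section 3 states the results, Section 4 gives an example, and Section 5 concludes. All proofs are in the Appendix.

## 2. Background

Let $\mathcal C$ be the compact space of bivariate copulas with the uniform metric. We identify a copula with its probability measure, and write $M$, $W$ and $\Pi$ for the Fréchet–Hoeffding bounds and the independence copula. The survival function of $C$ is $\bar C(u,v)=1-u-v+C(u,v)$. The survival copula $\hat C$ is the image of $C$ under $(u,v)\mapsto(1-u,1-v)$.

For a finite measure $\mu$ on the plane with mass $\|\mu\|>0$ and atomless margins, $[\mu]$ denotes the copula of $\mu/\|\mu\|$. It is unchanged by increasing changes of the coordinates, and it is continuous under weak convergence within this class of measures.

A *summary* is a continuous map $T$ from $\mathcal C$ to a Hausdorff space, and we put $T(\mu)=T([\mu])$. Every concordance measure $\kappa$ in the sense of Scarsini [21] is a real-valued summary. Of its other properties, we use only
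$$\kappa(W)=-1,\qquad \kappa(\Pi)=0,\qquad \kappa(M)=1,\qquad \kappa(\hat C)=\kappa(C).$$

Let $(X,Y)$ have a zero-inflated continuous law $J$, that is, a law on $[0,\infty)^2$ whose margins have no atoms except possibly at zero. As in [1], let
$$p_{00}=P(X=0,Y=0),\quad p_{01}=P(X=0,Y>0),\quad p_{10}=P(X>0,Y=0),\quad p_{11}=P(X>0,Y>0).$$
We write $X_{ab}$ and $Y_{ab}$ for variables with the corresponding conditional laws. We assume $p_{11}>0$, and call the law $J_{11}$ of $(X,Y)$ given $X>0,Y>0$ the *positive part*.

Let $J^\circ$ be the law obtained by replacing each zero with an independent uniform variable on $(-1,0)$. We extend a summary to zero-inflated laws by $T(J)=T(J^\circ)$, which amounts to ranking the zeros at random. For independent pairs with laws $J$ and $J_\star$, the concordance function is
$$Q(J,J_\star)=\mathbb E\,[\operatorname{sgn}(X-X_\star)\operatorname{sgn}(Y-Y_\star)].$$
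Random ranking gives the usual values $\tau(J)=Q(J,J)$ and $\rho(J)=3Q(J,\Pi)$, where $\Pi$ is given the margins of $J$; see [7, 16].

The formula of [20] reads
$$\begin{aligned}\tau(J)={}&p_{11}^2\,\tau(J_{11})+2(p_{00}p_{11}-p_{01}p_{10})\\&+2p_{11}p_{10}\{2P(X_{11}>X_{10})-1\}+2p_{11}p_{01}\{2P(Y_{11}>Y_{01})-1\},\end{aligned}\tag{1}$$
where the compared variables are independent. The dependence within the positive part enters only through $\tau(J_{11})$. We isolate this feature.

**Definition 2.1.** Two zero-inflated continuous laws are *matched* if they have the same probabilities $p_{ab}$ and the same univariate laws of $X_{10}$, $Y_{01}$, $X_{11}$ and $Y_{11}$. A summary $T$ has a *two-part representation* if, for all matched $J$ and $J'$,
$$T(J_{11})=T(J'_{11})\quad\Longrightarrow\quad T(J)=T(J').$$

Equivalently, $T(J)$ is some function of $T(J_{11})$, the four probabilities and the four univariate laws.

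We also need notation for shuffles. A *signed permutation* is a permutation $\pi$ of $\{1,\dots,n\}$ with a sign on each entry, such as $2^+1^-$. We identify it with the copula that puts mass $1/n$ in each cell $(i,\pi_i)$ of the $n\times n$ grid. This mass is uniform on the increasing diagonal of the cell if the sign is $+$, and on the decreasing diagonal if it is $-$. Every copula is the limit of a sequence of permutations of lengths $n=1,2,\dots$ [13], and the signs do not affect the limit.

## 3. Results

### 3.1. Real-valued measures

For $\alpha>0$, define
$$\kappa_\alpha(C)=\int \bar C^{\,\alpha}\,\mathrm dC .$$
These are the power moments of the Kendall distribution [11] of the survival copula. In particular, $\tau=4\kappa_1-1$.

**Theorem 3.1.** *A non-constant real-valued summary $T$ has a two-part representation if and only if $T=f\circ\kappa_\alpha$ for some $\alpha>0$ and some continuous, strictly monotone function $f$. For matched laws,*
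$$\kappa_\alpha(J)-\kappa_\alpha(J')=p_{11}^{\alpha+1}\{\kappa_\alpha(J_{11})-\kappa_\alpha(J'_{11})\}.\tag{2}$$

*Proof.* See Appendix A.2. ∎

The idea is that adding zeros to $X$ and adding zeros to $Y$ give two commuting families of maps on the range of $T$. As in Gorman's theory of overlapping separable groups [12], this forces an additive scale, which we obtain from a theorem of Debreu [6, 23]. Invariance under rescaling of the total mass then produces the power $\alpha$.

**Corollary 3.2.** *A concordance measure has a two-part representation if and only if it is a strictly increasing function of Kendall's tau. If, as in (1), the representation is affine in the value on the positive part, then the measure is Kendall's tau itself.*

*Proof.* See Appendix A.3. ∎

### 3.2. Measures with several components

One might hope to obtain a representation by reporting several measures of the positive part at once. Call a summary *reflection stable* if $T(C)=T(C')$ implies $T(\hat C)=T(\hat C')$. Every family of concordance measures is reflection stable, also with Spearman's footrule included. So is $C\mapsto(S(C),S(\hat C))$, for any summary $S$.

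**Theorem 3.3.** *A reflection stable summary $T$ has a two-part representation if and only if one of the following holds:*

1. *$T$ is constant;*
2. *$T(C)=T(C')$ exactly when $\tau(C)=\tau(C')$;*
3. *$T$ is injective.*

*The third case cannot occur if $T$ takes values in $\mathbb R^d$.*

*Proof.* See Appendix A.5. ∎

The moments $\kappa_\alpha$ with $\alpha\neq1$ show that reflection stability cannot be dropped.

Theorem 3.3 comes from a statement about rectangular patchworks [9]. A *substitution of $C$ by $C'$* is a pair of finite measures $(\mu,\mu')$ with the same atomless margins that agree outside an open rectangle $R$ and satisfy
$$[\mu|_R]=C,\qquad[\mu'|_R]=C'.$$
An equivalence relation $\sim$ on $\mathcal C$ is *local* if $C\sim C'$ implies $[\mu]\sim[\mu']$ for every such pair. It is *closed* if its graph is closed in $\mathcal C\times\mathcal C$.

**Theorem 3.4.** *There are exactly three closed local equivalence relations on $\mathcal C$: equality, equality of Kendall's tau, and the relation under which all copulas are equivalent.*

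*Proof.* See Appendix A.4. ∎

Thus identifying a single pair of distinct copulas forces the identification of all pairs with the same Kendall's tau. A combinatorial precursor is due to Novelli and Schilling [17]. They showed that the classes generated by the rules $132\leftrightarrow213$ and $231\leftrightarrow312$ on consecutive entries are determined by the number of inversions and the relative order of $1$ and $n$. When $T(\hat C)=T(C)$, these two rules are available from the start. The main work in Theorem 3.4 is to obtain suitable rules from an arbitrary pair of copulas.

The next consequence assumes neither symmetry nor a representation.

**Corollary 3.5.** *For every summary $T$, exactly one of the following holds:*

1. *$T$ is a function of Kendall's tau;*
2. *for any two distinct copulas $C$ and $C'$, there is a substitution $(\mu,\mu')$ of $C$ by $C'$ with $T(\mu)\neq T(\mu')$.*

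*Proof.* See Appendix A.5. ∎

### 3.3. Gini's gamma, Spearman's footrule and Spearman's rho

Arends et al. [1] define
$$\gamma(J)=Q(J,M)+Q(J,W)-Q(\Pi,M)-Q(\Pi,W),\qquad \phi(J)=\tfrac32\{Q(J,M)-Q(\Pi,M)\},$$
where $M$, $W$ and $\Pi$ are given the margins of $J$. These two measures are not defined by random ranking, so we treat them directly.

**Proposition 3.6.** *For any two distinct copulas $C$ and $C'$, there are matched laws with $[J_{11}]=C$ and $[J'_{11}]=C'$ such that $\rho(J)\ne\rho(J')$, $\gamma(J)\ne\gamma(J')$ and $\phi(J)\ne\phi(J')$.*

*Proof.* See Appendix A.6. ∎

Hence, in a formula for any of these measures that is valid for all $J$, the copula of the positive part cannot be replaced by a non-injective function of it.

## 4. Example

Let $C=1^+3^+2^+$ and $C'=2^+1^+3^+$. Since $C'=\hat C$, every concordance measure takes the same value at both copulas. For instance, $\tau=\rho=5/9$.

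Let $J$ and $J'$ have $p_{11}=p_{01}=1/2$, positive parts $C$ and $C'$, and $Y_{01}$ uniform on $(0,1/3)$. Formula (1) gives $\tau(J)=\tau(J')=17/36$, whereas direct integration gives
$$\rho(J)=\tfrac23,\qquad \rho(J')=\tfrac7{12}.$$
An analyst who knows the zero probabilities, the four univariate laws and every concordance measure of the positive part therefore cannot recover Spearman's rho.

## 5. Conclusions

Among concordance measures with randomly ranked zeros, the existence of a formula like (1) characterizes Kendall's tau. Additional bivariate terms, such as those found in [1], are therefore unavoidable for the other measures. If symmetry is given up, the only further real-valued summaries are the transforms of the moments $\kappa_\alpha$.

Our results do not cover discontinuous functionals, such as Chatterjee's coefficient. It also remains open to classify the $\mathbb R^d$-valued summaries that are not reflection stable, and to treat more than two variables.

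## Appendix: Proofs of the results

### A.1. Adding strips

A *strip* is the product of a uniform measure on a bounded interval, in the first coordinate, and an atomless finite measure with bounded support, in the second.

**Lemma A.1.** *Let the summary $T$ have a two-part representation. Let $\mu$ and $\mu'$ have bounded supports and the same atomless margins, and let $\sigma$ be a strip lying to the left of both. If $T(\mu)=T(\mu')$, then $T(\mu+\sigma)=T(\mu'+\sigma)$.*

*Proof.* Translate so that $\mu$ and $\mu'$ lie in $(0,\infty)^2$ and $\sigma$ lies in $(-\infty,0)\times(0,\infty)$. Project $\sigma$ onto the axis $x=0$ and normalize the total mass. This gives matched laws with $[J_{11}]=[\mu]$, $[J'_{11}]=[\mu']$, $[J^\circ]=[\mu+\sigma]$ and $[J'^\circ]=[\mu'+\sigma]$. ∎

Definition 2.1 treats the coordinates symmetrically. Every statement about mass added on the left therefore has a transposed version for mass added below.

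### A.2. Proof of Theorem 3.1

**Sufficiency.** If $C_n\to C$, then $\bar C_n^{\,\alpha}\to\bar C^{\,\alpha}$ uniformly and the measures converge weakly. So $\kappa_\alpha$ is continuous.

Let $H$ be the joint survival function of $J^\circ$, so that $\kappa_\alpha(J)=\int H^\alpha\,\mathrm dJ^\circ$. The positive quadrant contributes $p_{11}^{\alpha+1}\kappa_\alpha(J_{11})$. At a point with a negative coordinate, $H$ involves $J_{11}$ only through its margins. The rest of the integral is thus the same for matched laws, which proves (2) and sufficiency.

**Necessity.** Let $T$ be a non-constant real-valued summary with a two-part representation. Its range $I$ is a compact interval.

A *left extension of mass $m$* is a finite sum $U$ of strips in $[-m,0]\times[0,1]$ whose first margin is Lebesgue measure. These measures form a convex set $\mathcal U_m$, which we give the weak topology. Applying Lemma A.1 strip by strip, from right to left, shows that $T(C+U)$ depends on $C$ only through $t=T(C)$. We denote this value by $Ut$. Since $\mathcal C$ is compact, it is jointly continuous in $(U,t)$. *Bottom extensions* $V$ and their maps $t\mapsto Vt$ are defined by transposition.

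The margins of $C+U$ do not depend on $C$. Any further mass can therefore be rewritten in the rank coordinates of $C+U$, independently of $C$. This gives the first two of the following properties.

**(E1)** If $1+m''=(1+m)(1+m')$, the maps given by $\mathcal U_{m''}$ are exactly the compositions of a map from $\mathcal U_m$ with a map from $\mathcal U_{m'}$. To factor an extension, cut it along a vertical line.

**(E2)** Computing $T(C+U+V)$ in the two possible orders gives $\tilde V(Ut)=\tilde U(Vt)$. Here $\tilde V$ is $V$ in the rank coordinates of $C+U$. It is a bottom extension of mass $\|V\|/(1+\|U\|)$, and it depends on $U$ only through $\|U\|$. The same holds for $\tilde U$ with the roles exchanged.

**(E3)** As the mass tends to zero, the maps converge uniformly to the identity. If $K$ is a compact subset of the interior of $I$, then for all large $m$ we have $K\subset\{Ut:U\in\mathcal U_m\}$ for every $t\in I$.

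The first part of (E3) follows from the uniform continuity of $T$. For the second, choose checkerboard copulas $D_1,D_2$ with $T(D_1)<\min K$ and $T(D_2)>\max K$. Stretch them to elements $U_1,U_2$ of $\mathcal U_m$. As $m\to\infty$, $[C+U_i]\to D_i$ uniformly in $C$. The intermediate value theorem on the segment from $U_1$ to $U_2$ completes the argument.

By (E3), we can fix $m_0$ such that for all $t,t'\in I$ there are $U,U'\in\mathcal U_{m_0}$ with $Ut=U't'$, and likewise for bottom extensions.

**Step 1: every extension acts strictly increasingly.** Let $U_r$ be the restriction of $U$ to $x\ge -r$. The path $r\mapsto U_rt$ is continuous and starts at $t$. By (E1), two such paths coincide from the moment they meet. So they cannot cross, and $U$ is non-decreasing. The same holds for bottom extensions.

Suppose that a bottom extension $V$ is constant on a non-empty open interval $S\subset I$. Choose $\varepsilon>0$ such that extensions of mass at most $\varepsilon$ move every point by less than a third of the length of $S$.

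Fix $t\in S$. If $Ut\le t$ for all $U\in\mathcal U_\varepsilon$, then monotonicity and (E1) give $Ut\le t$ for all $U$ of mass $(1+\varepsilon)^n-1$ and all $n$. This contradicts (E3). The reverse inequality is excluded in the same way. By convexity, some $U\in\mathcal U_\varepsilon$ fixes $t$.

The intervals $U(S)$, $U\in\mathcal U_\varepsilon$, therefore cover $S$, and they all contain its midpoint. By (E2), one and the same map $\tilde V$ is constant on each of them. Hence $\tilde V$ is constant on $S$, and its mass is $\|V\|/(1+\varepsilon)$. Repeating this argument produces an extension of mass at most $\varepsilon$ that is constant on $S$, contrary to the choice of $\varepsilon$. Left extensions are handled by transposition.

**Step 2: an additive scale.** Let $U,U'$ be left extensions of equal mass, and let $V,V'$ be bottom extensions of equal mass. We claim that
$$\text{if } Ut_1=U't_2\text{ and }Vt_1=V't_3,\quad\text{then}\quad Ut_3=U't_4\iff Vt_2=V't_4.\tag{3}$$
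Indeed, (E2) gives
$$\tilde U'Vt_2=\tilde VU't_2=\tilde VUt_1=\tilde UVt_1=\tilde UV't_3=\tilde V'Ut_3,\qquad \tilde U'V't_4=\tilde V'U't_4,$$
and $\tilde U'$ and $\tilde V'$ are injective by Step 1.

We use the following form of Debreu's theorem [23, Theorem III.4.1].

> Let $A$ and $B$ be connected separable spaces, and let $\preceq$ be a continuous, complete and transitive relation on $A\times B$, with indifference relation $\simeq$. Suppose that the order induced on each factor is non-trivial and does not depend on the other coordinate. Suppose also that the hexagon condition holds: $(a_1,b_0)\simeq(a_0,b_1)$ and $(a_2,b_0)\simeq(a_1,b_1)\simeq(a_0,b_2)$ imply $(a_2,b_1)\simeq(a_1,b_2)$. Then $\preceq$ is represented by $\beta(a)+\theta(b)$ for continuous real functions $\beta$ and $\theta$.

Order $I\times\mathcal U_{m_0}$ by the value of $Ut$. By Step 1, the induced order on $I$ is the usual one. Given $t$ and $t'$, choose $V,V'$ of equal mass with $Vt=V't'$. Step 1 and (E2) give
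$$Ut\le U't\iff\tilde UVt\le\tilde U'Vt\iff\tilde UV't'\le\tilde U'V't'\iff Ut'\le U't'.$$
So the induced order on $\mathcal U_{m_0}$ does not depend on $t$. It is non-trivial by the choice of $m_0$.

For the hexagon condition, put $(t_1,t_2,t_3,t_4)=(a_1,a_0,a_2,a_1)$ and choose $V,V'$ of equal mass with $Vt_1=V't_3$. Applying (3) to $(U,U')=(b_0,b_1)$ gives $Vt_2=V't_4$. Applying it to $(b_1,b_2)$ then gives the required indifference.

We obtain functions $\beta$ and $\theta$, with $\beta$ strictly increasing. From now on we replace $T$ by $\beta\circ T$. We claim that for any two extensions $E,E'$ of the same kind and mass,
$$\text{if } Et_1=E't_2,\quad\text{then}\quad Et_3=E't_4\iff t_1-t_2=t_3-t_4.\tag{4}$$
For $E,E'\in\mathcal U_{m_0}$, this follows from the additive representation. Using (3) with a suitable pair $U,U'\in\mathcal U_{m_0}$ transfers it to all pairs of bottom extensions, because $t_1-t_2=t_3-t_4$ is equivalent to $t_1-t_3=t_2-t_4$. A second use of (3) transfers it to all pairs of left extensions.

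**Step 3: extensions act affinely.** Let $t_1-t_2=t_3-t_4$, and let $U,U'\in\mathcal U_m$. Choose $V,V'$ of equal mass with $Vt_1=V't_2$. By (4), also $Vt_3=V't_4$. Then (E2) gives
$$\tilde V(Ut_1)=\tilde V'(Ut_2),\qquad \tilde V(U't_3)=\tilde V'(U't_4),$$
and (4) yields $Ut_1-Ut_2=U't_3-U't_4$. So each $U$ preserves midpoints and is affine, with a slope $\lambda(m)>0$ that depends only on its mass.

By (E1), $\lambda$ is multiplicative in $1+m$. By (E3), $\lambda(m)\to1$ as $m\to0$. Hence $\lambda(m)=(1+m)^{-a}$ for a real number $a$. Similarly, bottom extensions have slope $(1+m)^{-b}$. Comparing slopes in (E2) with $\|U\|=\|V\|=1$ gives
$$2^{-a}(3/2)^{-b}=2^{-b}(3/2)^{-a},$$
so $a=b$. Define
$$\Phi(\mu)=\|\mu\|^a\,\{T(\mu)-T(W)\}.$$
For every left or bottom extension $E$, the increment $\Phi(C+E)-\Phi(C)$ is then independent of $C$.

**Step 4: identification of $\Phi$.** Let $\mu$ have mass $m$, and let $0\le s\le m$. Open a horizontal gap in $\mu$ at a height that leaves mass $s$ above it. In this gap, to the left of $\mu$, place a decreasing segment of mass $\varepsilon$. Call the result $L_{s,\varepsilon}\mu$.

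For a copula $C$, we have $[L_{s,\varepsilon}C]=\lim[C+U_n]$ with $U_n\in\mathcal U_\varepsilon$ independent of $C$. It suffices to take $n$ strips of equal mass that descend from left to right, inside a horizontal band of height $1/n$ containing the level $1-s$. By Step 3 and rescaling,
$$\psi(m,s,\varepsilon)=\Phi(L_{s,\varepsilon}\mu)-\Phi(\mu)$$
depends only on $(m,s,\varepsilon)$. Taking $\mu=mW$ shows that $\psi$ is continuous, is homogeneous of degree $a$, and vanishes at $s=0$.

The transposed version of the last fact says that a decreasing segment added below and to the right of $\mu$ leaves $\Phi$ unchanged. This operation increases $m$ and commutes with $L_{s,\varepsilon}$. Hence $\psi$ does not depend on $m$.

Moreover, $L_{s,\varepsilon'}L_{s,\varepsilon}=L_{s,\varepsilon+\varepsilon'}$ up to increasing changes of coordinates. So $\psi$ is linear in $\varepsilon$, and homogeneity gives
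$$\psi=c\,\varepsilon\,s^{a-1}\qquad(s>0).$$

Any permutation with all signs negative is built from a single segment by operations $L_{s,\varepsilon}$, working from right to left. On each added segment, the survival function of the final copula equals $s$. These copulas are dense and $T$ is not constant, so $c\ne0$. Continuity of $\psi$ at $s=0$ then forces $\alpha=a-1>0$.

Summing the increments gives $\Phi=c\,\kappa_\alpha$ on these copulas, and hence on all of $\mathcal C$. Undoing the transformation $\beta$ completes the proof. ∎

### A.3. Proof of Corollary 3.2

Sufficiency follows from (1). Conversely, Theorem 3.1 shows that the measure is a strictly monotone function of some $\kappa_\alpha$. Let $C$ be the ordinal sum of two copies of $W$ with masses $1/3$ and $2/3$. Then
$$\kappa_\alpha(C)=\tfrac13\left(\tfrac23\right)^\alpha,\qquad \kappa_\alpha(\hat C)=\tfrac23\left(\tfrac13\right)^\alpha .$$
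These values must agree, so $\alpha=1$. The measure is thus $f\circ\tau$, where $f$ is continuous and strictly increasing, $f(0)=0$ and $f(\pm1)=\pm1$.

Now suppose that the representation is affine. Then every left extension acts affinely on $f\circ\tau$. An extension of mass $m$ acts on $\tau$ by $x\mapsto c+\lambda x$, with $\lambda=(1+m)^{-2}$. So $f(c+\lambda x)$ is an affine function of $f(x)$, and
$$f(c-\lambda)+f(c+\lambda)=2f(c).$$
By (E3) for $\tau$, this holds for all $c$ in any given compact subset of $(-1,1)$ and all sufficiently small $\lambda$. Hence $f$ is affine, and so it is the identity. ∎

### A.4. Proof of Theorem 3.4

The two trivial relations are closed and local. For a point outside a rectangle $R$, the probabilities of concordance and discordance with the mass in $R$ involve only the margins of that mass. In a substitution, we therefore have
$$\tau(\mu)-\tau(\mu')=\{\mu(R)/\|\mu\|\}^2\,\{\tau(C)-\tau(C')\}.\tag{5}$$
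So equality of $\tau$ is closed and local as well.

Now let $\sim$ be a closed local equivalence relation other than equality.

**Step 1: $1^-2^-\sim2^+1^+$.** Choose $C\sim C'$ and $(u,v)$ with $\delta=C'(u,v)-C(u,v)>0$. Let $q$ list the masses that $C$ gives to the four quadrants around $(u,v)$, in the order lower left, upper left, lower right, upper right. The corresponding vector for $C'$ is $q+\delta(1,-1,-1,1)$.

For $t\in[0,1]$, let $D_t$ be the law on the curve $|x|+|y|=1$ that is uniform on each of its four sides, with masses
$$q_t=\tfrac12(t,\,1-t,\,1-t,\,t)$$
in the same order. Then $[D_1]=1^-2^-$ and $[D_0]=2^+1^+$. Fix $0<t<1$ and $0<\eta\le\frac12\min\{t,1-t\}$, so that $q_t-\eta q\ge0$.

For even $N$ and $1\le k\le N$, let
$$R_k=\left\{|x|<\tfrac kN,\ |y|<\tfrac{N+1-k}N\right\},\qquad \Gamma_k=R_k\cap\left\{|x|>\tfrac{k-1}N,\ |y|>\tfrac{N-k}N\right\}.$$
The set $\Gamma_k$ consists of four small squares in the corners of $R_k$. For $l\neq k$, the set $\Gamma_l$ is disjoint from $R_k$.

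Define a probability measure $\mu_N$ as follows.

- For odd $k$, cut $C$ at $u$ and at $v$, map its four pieces onto the four squares of $\Gamma_k$ by increasing piecewise affine maps of the coordinates, and give the result mass $2\eta/N$.
- For even $k$, spread the masses $2(q_t-\eta q)/N$ uniformly over the four squares of $\Gamma_k$.

Define $\mu'_N$ in the same way, with $C'$ in place of $C$ for odd $k$ and no change for even $k$. We pass from $\mu_N$ to $\mu'_N$ by one substitution of $C$ by $C'$ in each $R_k$ with $k$ odd. Hence $[\mu_N]\sim[\mu'_N]$.

As $N\to\infty$, these measures converge weakly to $D_t$ and $D_{t+2\eta\delta}$. By closedness,
$$[D_t]\sim[D_{t+h}]\qquad\text{for }0<h\le\delta\min\{t,1-t\}.$$
Finitely many such steps join any two parameters in $(0,1)$. Closedness then gives $[D_1]\sim[D_0]$.

By locality, this yields the following rule, which we call a *flip*. Let $i<j$ and $\pi_i<\pi_j$, and suppose that no entry between these two positions has a value between $\pi_i$ and $\pi_j$. If both signs are negative, we may exchange the two entries and make both signs positive. The result is equivalent to the original. A flip may also be reversed.

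**Step 2: $2^+1^-\sim2^-1^+$ and $1^+2^-\sim1^-2^+$.** In this step, a product of named signed permutations denotes their direct sum, with each factor above and to the right of the previous one. By locality, a factor may be replaced by an equivalent one of the same length. Put
$$A_\ell=2^+3^+\cdots(\ell+1)^+1^-,\qquad B_\ell=(\ell+1)^-1^+2^+\cdots\ell^+,$$
and
$$\omega=A_0=B_0=1^-,\qquad P=2^-1^-,\qquad Z=\omega P\omega=1^-3^-2^-4^-.$$

Flipping the two negative entries of $A_iA_j$ gives $2^+\cdots(i+j+2)^+1^+$. Flipping those of $B_iB_j$ gives $(i+j+2)^+1^+\cdots(i+j+1)^+$. Hence
$$\text{the classes of }A_iA_j\text{ and of }B_iB_j\text{ depend only on }i+j.\tag{6}$$
In particular, $\omega$ commutes with $A_1$ and with $B_1$, up to equivalence.

Each link in the next two chains is a flip, or a reversed flip, of two entries that are adjacent in position or in value:
$$\begin{aligned}A_1B_1=2^+1^-4^-3^+&\sim2^+4^+1^+3^+\sim1^-4^+2^-3^+\sim1^-3^-2^-4^-=Z\\&\sim3^+1^+2^-4^-\sim3^+1^+4^+2^+\sim2^-1^+4^+3^-=B_1A_1,\end{aligned}$$
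$$\begin{aligned}PA_1=2^-1^-4^+3^-&\sim3^+1^-4^+2^+\sim3^+1^-2^-4^-\sim3^+2^+1^+4^-\\&\sim2^-3^-1^+4^-\sim2^-4^+1^+3^+\sim2^-1^-4^-3^+=PB_1.\end{aligned}$$
The first chain shows that $Z$ commutes with $\omega$ and with $A_1$. The second gives $ZA_1\sim\omega PA_1\omega\sim\omega PB_1\omega\sim ZB_1$. Therefore
$$ZA_1\sim ZB_1\sim A_1Z.\tag{7}$$

Let $H$ stand for either $A$ or $B$. By (6) and (7),
$$A_i\,Z\omega\,H_{j+1}\sim A_iZH_1H_j\sim A_iA_1ZH_j\sim A_{i+1}\omega ZH_j\sim A_{i+1}\,Z\omega\,H_j .$$
Put $K=\omega Z\omega$, which has length six. Iterating from $i=0$ gives $KH_n\sim A_nZ\omega\omega$ for both choices of $H$. Thus
$$KA_n\sim KB_n\qquad\text{for every }n.\tag{8}$$

For $0\le i\le n$, let $G_i$ be the signed permutation of length $2n$ made of three blocks arranged from upper left to lower right. They are a decreasing run of $i$ negative entries, an increasing run of $n$ positive entries, and a decreasing run of $n-i$ negative entries.

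For $i<n$, consider in $KG_i$ the smallest rectangle that contains $K$, the middle block and the first entry of the last block. The first block lies above this rectangle, and the rest of the last block lies to its right. The pattern inside it is $KA_n$. Substituting $KB_n$ gives $KG_{i+1}$, so (8) yields $KG_0\sim KG_n$.

As $n\to\infty$, the mass of $K$ tends to zero, and we obtain $2^+1^-\sim2^-1^+$.

The image of $\sim$ under reflection of the second coordinate is again closed, local and different from equality. Applying the result just proved to that relation gives $1^-2^+\sim1^+2^-$.

**Step 3: copulas with the same $\tau$ are equivalent.** By Step 2 and locality, the signs at two adjacent positions can be exchanged. So the class of a signed permutation depends only on the permutation $\pi$ and the number $k$ of negative signs. Write $(\pi,k)$ for this class. We use two negative signs to store one inversion, much as the "demon" of [4] stores energy.

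The Lehmer code $c_i(\pi)=\#\{j>i:\pi_j<\pi_i\}$ is a bijection onto $\prod_i\{0,\dots,n-i\}$. The sum of its entries is the number of inversions, $\operatorname{inv}(\pi)$.

If $c_i(\pi)<n-i$, exchange $\pi_i$ with the smallest larger entry to its right, and call the result $\pi'$. This raises $c_i$ by one and leaves the rest of the code unchanged. No entry between the two positions has an intermediate value, so a flip gives $(\pi,2)=(\pi',0)$.

A flip followed by a reversed flip can therefore move one unit from one coordinate of the code to another. Two codes with the same sum are joined by such moves. Hence, for permutations of the same length,
$$\operatorname{inv}(\pi)=\operatorname{inv}(\sigma)\quad\Longrightarrow\quad(\pi,2)=(\sigma,2).\tag{9}$$

Let $\tau(D)=\tau(D')$, and choose permutations $\pi^{(n)}\to D$ and $\sigma^{(n)}\to D'$ of length $n$. With positive signs, $\tau(\pi)=1-4\operatorname{inv}(\pi)/n^2$. So the two inversion numbers differ by $o(n^2)$. We make them equal by applying $o(n^2)$ transpositions of adjacent positions to $\sigma^{(n)}$.

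Each transposition changes the copula by at most $2/n$, and only on a vertical band of width $2/n$. The total change in $L^1$ is therefore $o(1)$. On $\mathcal C$, convergence in $L^1$ is equivalent to uniform convergence, so the modified sequence still tends to $D'$. Now (9) and closedness give $D\sim D'$.

**Step 4: any further identification collapses the relation.** The copula $N_x=\{(1+x)M+(1-x)W\}/2$ has $\tau(N_x)=x$. Suppose that two copulas with different values $a<b$ of $\tau$ are equivalent. By Step 3, $N_a\sim N_b$.

The ordinal sum of $N_x$ with mass $1-w$ and $N_a$ with mass $w$ has Kendall's tau
$$y=(1-w)^2x+2w(1-w)+w^2a .$$
Substituting $N_b$ for $N_a$ and using Step 3 gives $N_y\sim N_{y+w^2(b-a)}$. For all sufficiently small $w$, the values $y$ obtained as $x$ varies cover any given compact subset of $(-1,1)$.

Hence all $N_y$ with $|y|<1$ are equivalent. By closedness and Step 3, all copulas are equivalent. ∎

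### A.5. Proofs of Theorem 3.3 and Corollary 3.5

**Theorem 3.3.** A constant summary has a two-part representation trivially. The second case follows from (1). In the third case, $T(J_{11})$ and the matched data determine $J$.

Conversely, let $T$ be reflection stable with a two-part representation. The relation $T(C)=T(C')$ is a closed equivalence relation. By Theorem 3.4, it suffices to show that it is local.

Let $\mu$ and $\mu'$ have the same atomless margins and agree to the left of a vertical line. Suppose that their restrictions to the right of the line have the same value of $T$. We claim that $T(\mu)=T(\mu')$.

We may assume that both measures are copulas. Cut their common left part into $n$ vertical bands of equal width, and replace the mass in each band by the strip with the same margins. By Lemma A.1, applied $n$ times, the modified measures have the same value of $T$. They converge to $\mu$ and $\mu'$, which proves the claim.

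The transposed argument covers a common part below a horizontal line. Reflection stability then covers common parts on the right and above.

Given a substitution in a rectangle $R$, start from the restrictions to $R$. Add successively the mass directly above $R$, the mass directly below it, all mass to its right, and all mass to its left. Equality of $T$ is preserved at each stage, so the relation is local.

Finally, $\mathcal C$ contains simplices of every dimension. By invariance of domain, it has no continuous injection into $\mathbb R^d$. ∎

**Corollary 3.5.** Fix an open rectangle $R$ and a finite measure $\nu$ with atomless margins and $\nu(R)=0$. Fix also $w>0$ and continuous distribution functions $F,G$ on the two sides of $R$. These data define a continuous map
$$E(C)=[\,\nu+w\,C(F,G)\,].$$
By Sklar's theorem, the substitutions of $C$ by $C'$ give exactly the pairs of copulas $(E(C),E(C'))$.

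The composition of two such maps is again of this form. Indeed, giving $E(C)$ new continuous margins amounts to applying non-decreasing maps to the coordinates of $\nu+wC(F,G)$, and these maps do not depend on $C$. Because the new margins are atomless, the maps preserve strict order almost surely. They therefore carry $R$ to a rectangle, up to null sets, and preserve the copula inside it.

Define $C\sim C'$ if $T(E(C))=T(E(C'))$ for all $E$. This is a closed equivalence relation, and it is local by the previous paragraph.

If it is equality, the second alternative holds. Otherwise, by Theorem 3.4, it identifies all copulas with the same $\tau$. Taking $E$ to be the identity then shows that $T$ is a function of $\tau$. The alternatives exclude each other by (5), since distinct copulas can have the same $\tau$. ∎

### A.6. Proof of Proposition 3.6

Regard $\Delta=C-C'$ as a difference of distribution functions on the plane. It is bounded and continuous, and it vanishes on the axes. Choose $(u,v)$ with $\Delta(u,v)\ne0$.

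Let $J$ and $J'$ have positive parts $C$ and $C'$, with
$$p_{11}=\varepsilon,\qquad p_{10}=p_{01}=(1-\varepsilon)/2 .$$
Take $X_{10}$ uniform on $(u,u+\varepsilon)$ and $Y_{01}$ uniform on $(v,v+\varepsilon)$.

If a pair has distribution function $H$ with continuous margins $F$ and $G$, then
$$\mathbb E[\operatorname{sgn}(X-x)\operatorname{sgn}(Y-y)]=1-2F(x)-2G(y)+4H(x,y).$$
Applying this to the positive parts gives, for every $J_\star$,
$$Q(J,J_\star)-Q(J',J_\star)=4\varepsilon\int\Delta\,\mathrm dJ_\star .$$

As $\varepsilon\to0$, the common margins of $J$ and $J'$ converge to the uniform laws on $\{0,u\}$ and $\{0,v\}$. The limiting couplings $\Pi$, $M$ and $W$ put mass $1/4$, $1/2$ and $0$ at $(u,v)$, and their remaining mass lies on the axes. The terms $Q(\Pi,M)$ and $Q(\Pi,W)$ depend only on the margins and cancel. Therefore
$$\frac1\varepsilon\bigl(\rho(J)-\rho(J'),\ \gamma(J)-\gamma(J'),\ \phi(J)-\phi(J')\bigr)\longrightarrow(3,\,2,\,3)\,\Delta(u,v).$$
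All three differences are non-zero for small $\varepsilon$. ∎
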